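\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\sz}{\mathrm{sz}}
\newcommand{\pp}{\mathfrak{p}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Towards optimal platform-independent computation of the square root function:\\ correct rounding and a nearly matching lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The paper studies programs over a $w$-bit fix-point type that use the four arithmetic operations, comparisons, arbitrary pre-computed constants and look-up tables, but no bitwise operations. We specify and verify a program that returns the correctly rounded square root in $O(\log\log w)$ operations. The main result is a nearly matching lower bound, valid for every table size. With $2^t$ table entries, the optimal number of operations lies between $\Omega(\Lambda/\log\Lambda)$ and $O(\Lambda)$, where $\Lambda=2+\log\log(2w/t)$. Similar bounds hold for every accuracy on the interval $(1,2)$. Up to the factor $\log\Lambda$, this determines the balance between table size, time and accuracy asked for by Shilov et al. All proofs are pen-and-paper.
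\end{abstract}

\section{Introduction}
\subsection{Motivation}
The abstract of the report version of \cite{BMST} ends with an apparently final verdict on the square root:
\begin{quote}\emph{Since Newton method achieves such an accuracy in $O(\log\log(1/\epsilon))$ depth, our bound is tight.}\end{quote}
That verdict concerns programs whose only constants are $0$ and $1$. Library routines have long constants and tables.

Shilov, Anureev, Berdyshev, Kondratev and Promsky \cite{S} verify such a routine for an abstract fix-point type with step $\delta$ and largest value $\sup_T$. For $Y>1$, their algorithm $mixSQR$ uses about $\sup_T/Stp$ table entries and $1+\lceil\log(Stp/Eps)\rceil$ Newton iterations. (Logarithms are binary.) It guarantees
\[|X-\sqrt Y|<Eps\quad\text{provided that}\quad Eps\ge2\delta\,(2+\log(Stp/Eps)).\]
They leave open the optimal balance between table size, number of iterations and accuracy.

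We reduce the error to less than $\delta/2$, with exponentially fewer operations than Newton's method needs. We then prove that no program in this arithmetic does substantially better, whatever its constants and tables contain. The two bounds differ by a factor logarithmic in the bounds themselves, which we have not removed.

\subsection{Literature survey}
The journal sequel \cite{S2} of \cite{S} keeps Newton's method. Classical integer versions of this method give exact $w$-bit roots in $O(\log w)$ operations \cite{BZ}. Grandjean and Jachiet \cite{GJ} obtain constant time with tables of $2^{\Theta(w)}$ entries. Our theorem shows that, in the present arithmetic, constant time requires $2^{\Omega(w)}$ entries.

The closest lower bounds concern programs with the floor operation. Mansour, Schieber and Tiwari \cite{MST} proved $\Omega(\sqrt{\log\log(1/\epsilon)})$ for accuracy $\epsilon$, and paper \cite{BMST} proved $\Omega(\log\log(1/\epsilon))$. Both allow only the constants $0$ and $1$. Our algorithm shows that neither bound extends to fix-point programs with arbitrary constants.

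The algorithm combines known ideas. Constant-time evaluation of a fixed polynomial by integer division is due to Mansour, Schieber and Tiwari and to Bshouty; see \cite{LZ}. Iterations whose order adapts to the available space come from the division circuits of Reif and Tate \cite{RT}. We also use Pad\'e approximants, and rational functions with geometrically spaced nodes in the manner of Newman \cite{N}. A related formula for integer roots, with much longer intermediate numbers, appears in \cite[Theorem A.2]{SP}.

The lower bound follows \cite{MST} in seeking inputs on which rounding becomes algebraic. It uses Vinogradov's bilinear method for exponential sums, and a splitting into rational and equidistributed parts of the kind used by Green and Tao \cite{GT}.

\subsection{Paper structure}
Section \ref{spec} describes the arithmetic and states the theorem. Section \ref{alg} presents the algorithm and Section \ref{ver} verifies it. Sections \ref{prep}--\ref{curve} prove the lower bound. Section \ref{concl} lists what remains open.

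\section{What does the function \texttt{sqrt} cost?}\label{spec}
Following \cite{S}, a fix-point type $T$ has these properties:
\begin{itemize}
\item $Val_T$ consists of the multiples of $\delta$ in $[-\inf_T,\sup_T]$, where $1/\delta>2$ is an integer and $\inf_T,\sup_T>2$;
\item comparisons are precise, and so are $+$ and $-$ in the absence of overflow;
\item multiplication $\otimes$ and division $\oslash$ round to a nearest value.
\end{itemize}
A program must avoid overflow and be correct however ties are rounded. Put $w=\lceil\log(\sup_T/\delta)\rceil$. We assume $\inf_T\le2\sup_T$, so that $w$ measures the word length.

Programs may depend on $T$ arbitrarily. They may use any constants from $Val_T$ and read-only tables with at most $2^t$ entries in total. An arithmetic operation, a comparison, a look-up and the output each cost one unit. The cost of a program is its worst-case cost. Put
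\[\Lambda(t,p)=2+\log\frac{\log(2w/t)}{\log(2w/p)}.\]

\begin{theorem}\label{main}
For each of the following tasks, with integers $t$ and $p$, the least cost of a program is $\Omega(\Lambda/\log\Lambda)$ and $O(\Lambda)$. The implied constants are absolute.
\begin{enumerate}
\item[(a)] Achieve $|X-\sqrt Y|<\delta/2$ for all $Y\ge0$ in $Val_T$. Here $1\le t\le w$ and $\Lambda=\Lambda(t,w)=2+\log\log(2w/t)$.
\item[(b)] Achieve $|X-\sqrt Y|\le2^{-p}$ for all $Y\in Val_T\cap(1,2)$. Here $1\le t\le p\le\log(1/\delta)$ and $\Lambda=\Lambda(t,p)$.
\end{enumerate}
\end{theorem}

Thus correct rounding costs $(\log\log w)^{1-o(1)}$ operations, whether the table is absent or has $2^{w^{0.99}}$ entries. Its cost stays bounded if and only if $t=\Omega(w)$.

\section{Square root algorithm for fix-point arithmetic}\label{alg}
\subsection{Integer arithmetic on a fix-point platform}
We may assume that $w$ is large, since otherwise a bounded number of comparisons identifies the input.

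\begin{lemma}\label{emul}
Addition, subtraction, comparison, multiplication and division with remainder of $O(w)$-bit integers cost $O(1)$. So does conversion between a value $n\delta\ge0$ and the integer $n$.
\end{lemma}
\begin{proof}
Use an odd base $B=\Theta(2^{w/40})$ and store a digit $a$ as $a\delta$. The numbers have $O(1)$ digits. The classical algorithms \cite[Sect.~4.3.1]{K} therefore need only products and quotients of integers $1\le a,b\le B^2$. A quotient known to within $1$ is corrected by inspecting the remainder.

Suppose $\sup_T\ge B^2$. Then $(b\delta)\oslash\delta=b$. Any value can thus be multiplied by $b$ precisely, barring overflow, and divided by $b$ with rounding. This gives the digit operations and both conversions.

Otherwise $1/\delta\ge B^{30}$. Let $\sigma$ be a value nearest to $\sqrt\delta$. Then
\[u_a=(a\delta)\oslash\sigma=a\sqrt\delta\,(1+O(\sqrt\delta)).\]
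Hence $u_a\otimes u_b=ab\delta$, and $((a\delta)\oslash u_b)\otimes\sigma$ is within $\delta$ of $a\delta/b$. To convert a value $y$, perform for $c=1,B,B^2,\ldots\le1/\delta$ the assignments
\[a\delta:=\max(0,\ y\otimes(c\delta)-\delta);\qquad y:=y-(a\delta)\oslash(c\delta).\]
After each round $0\le y\le2/c$. So every $a$ is at most $B^2$, and finally $y\le2B\delta$. Since $c$ is odd, $a/(c\delta)$ is never a half-integer. The subtracted multiple of $\delta$ can therefore be computed in integer arithmetic, and summation gives $n$. Conversely, decompose $n$ in this way in integer arithmetic and add the pieces in $T$.\qed
\end{proof}

Let $g$ be a fixed polynomial of degree at most $m$ with non-negative integer coefficients. Suppose $1\le U<2^L$ and $g(U)<2^L$. For integers $0\le u\le U$,
\begin{equation}\label{eval}
g(u)=g(2^{L+1})\bmod(2^{L+1}-u).
\end{equation}
The constant $g(2^{L+1})$ has $O(mL)$ bits. Hence evaluating $g$ costs $O(1)$ whenever $mL=O(w)$.

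\subsection{Algorithm and specification}
Put $t_0=\max(22,t-3)$ and
\[S_{m,B}(u)=\sum_{i=0}^m\frac{B^iu}{B^{2i}+u},\qquad
\rho_m(y)=\frac{\sum_i\binom m{2i}y^i}{\sum_i\binom m{2i+1}y^i},\qquad [y]_L=\frac{\lfloor2^Ly\rfloor}{2^L}.\]
For $1\le u<2^{t_0}$, let $root_1[u]=\lfloor\sqrt u\rfloor$. For $2^{t_0}\le u<2^{t_0+2}$, let $root_2[u]$ be the integer nearest to $\sqrt{2^{t_0}u}$. For $t\ge25$ these tables have at most $2^t$ entries. For $t<25$ they are replaced by $O(1)$ comparisons.

The algorithm $fastSQR$ returns $0$ if $Y=0$. Otherwise it runs as follows, with rationals stored as pairs of integers.
\begin{tabbing}
\quad\=\quad\=\kill
\>$N:=Y/\delta^2$;\ $A:=1$;\ $\ell:=2w+1$;\\
\>\textbf{while} $\ell>t_0$ \textbf{do}\quad(control point 1)\\
\>\>$m:=\min(\ell,\lceil2(8w/\ell)^{1/2}\rceil)$;\ $B:=2^{\lceil\ell/(2m)\rceil}$;\ $u:=\lfloor N/A^2\rfloor$;\\
\>\>$A:=A\cdot\max(1,\lfloor S_{m,B}(u)/4\rfloor)$;\ $\ell:=2\log B+9$;\\
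\>$A:=A\cdot root_1[\lfloor N/A^2\rfloor]$;\ $v:=N/A^2$;\\
\>$x:=2^{-t_0}root_2[\lfloor2^{t_0}v\rfloor]$;\ $\ell:=t_0$;\\
\>\textbf{while} $\ell<w+3$ \textbf{do}\quad(control point 2)\\
\>\>$m:=\lceil2(8w/\ell)^{1/3}\rceil$;\ $L:=m\ell$;\ $x:=[x\rho_m([v/x^2]_L)]_L$;\ $\ell:=L-3$;\\
\>$s:=\lfloor Ax\rfloor$;\ \textbf{if} $N>s^2+s$ \textbf{then} $s:=s+1$;\\
\>$X:=s\delta$.
\end{tabbing}
The values of $\ell,m,B,L$ do not depend on $Y$. They are pre-computed, and the loops are unrolled. The total correctness assertion is
\begin{equation}\label{triple}
[Y\in Val_T\ \&\ Y\ge0]\ \ fastSQR\ \ [\,|X-\sqrt Y|<\delta/2\,].
\end{equation}

\section{Pen-and-paper verification of $fastSQR$}\label{ver}
\subsection{Partial correctness}
Annotate the control points as follows:
\begin{enumerate}
\item $1\le N/A^2<2^\ell$;
\item $1\le v=N/A^2<4$ and $|x/\sqrt v-1|\le2^{-\ell}$.
\end{enumerate}
The first annotation holds initially.
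\begin{description}
\item[Path (1--1).] We have $S_{m,B}(u)=\sqrt u\sum_i(r_i+1/r_i)^{-1}$, where $r_i=B^i/\sqrt u$. Two geometric series bound the sum by $4$. Some $r_i$ lies in $[1,B]$, so the sum is at least $1/(2B)$. Hence $A$ is multiplied by a number in $[\sqrt u/(16B),\sqrt u]$. The new ratio $N/A^2$ lies in $[1,2^9B^2)$.
\item[Path (1..2).] The first look-up gives $1\le v<4$. In the second, truncation of the index and rounding of the entry each contribute at most $2^{-t_0-1}$.
\item[Path (2--2).] Let $y=[v/x^2]_L$ and $\lambda=(1-\sqrt y)/(1+\sqrt y)$. Then $|\sqrt y-\sqrt v/x|\le2^{-L}$ and $|\lambda|\le2^{-\ell}$. The binomial theorem gives
\[\rho_m(y)=\sqrt y\,(1+\lambda^m)/(1-\lambda^m),\]
so $|\rho_m(y)-\sqrt y|\le3\cdot2^{-L}$. The new error is at most $(4x+1)2^{-L}\le2^{3-L}\sqrt v$.
\item[Exit.] Since $\sqrt N\le2^w$, we have $|Ax-\sqrt N|\le1/8$. The last test selects the integer nearest to $\sqrt N$, and $\sqrt N$ is never a half-integer.
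\end{description}

\subsection{Termination and cost}
Clear denominators in $S_{m,B}(u)$ and $\rho_m(2^{-L}u)$. This gives polynomials of degree at most $m+1$ with non-negative coefficients, whose values have $O(m\ell)$ and $O(m^2\ell)$ bits respectively. We have $m^2\ell=O(w)$ in the first loop and $m^3\ell=O(w)$ in the second. By (\ref{eval}), each iteration costs $O(1)$.

Let $d=8w/\ell$. In the first loop the new $\ell$ is at most $\ell/m+11$. So either the loop ends or $d$ grows to at least $d^{3/2}$. In the second loop $d$ falls to at most $d^{2/3}$. Both loops therefore end after $O(\Lambda(t,w))$ iterations. This proves (\ref{triple}) and the upper bound in (a).

For (b), start at the second look-up with $v=Y$. Stop when $\ell\ge p+2$, and round $x$ to $T$. This takes $O(\Lambda(t,p))$ iterations, and the error is at most $2^{-p-1}+\delta/2\le2^{-p}$.

\subsection{Floating-point arguments}
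The algorithm $fltSQR$ of \cite{S} writes $A=Y\beta^{2n}$, where $n=\lfloor Exp(A)/2\rfloor$ and $Y$ is $Man(A)$ or $\beta\,Man(A)$. The product is precise because the base $\beta$ is an integer. The algorithm returns $B=X\beta^n$, and this recombination is assumed precise in \cite{S}. Under the same assumption, replacing $mixSQR$ by $fastSQR$ gives $|B-\sqrt A|<\beta^n\delta/2$.

\section{Towards the lower bound}\label{prep}
\subsection{Integer programs}
Round ties upwards and replace each value $z\delta$ by the integer $z$. Every operation becomes $O(1)$ steps of the form
\[z_j=\lfloor f_j(z_0,\ldots,z_{j-1})\rfloor,\qquad f_j=u_j/v_j.\]
Here $z_0$ is the input and $|z_j|\le2^{w+1}$. The integer polynomials $u_j,v_j$ have degree at most $2$ and coefficients of modulus $2^{O(w)}$. A test $z\ge z'$ is read from $\lfloor1/(4z-4z'+2)\rfloor$. Tests and look-ups become \emph{switches}: steps at which $z_j$ takes at most $2^t$ values, and the continuation depends arbitrarily on that value. We pad all runs to $k\ge2$ steps, with output $z_k$.

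\begin{proposition}\label{low}
Let $1\le t\le p$, $2^p\le M\le2^w$ and $M'>0$. Suppose
\[|z_k/M'-\sqrt{z_0/M}|\le2^{-p}\]
for all integer inputs $z_0\in(M,2M)$. Then $k=\Omega(\Lambda/\log\Lambda)$, where $\Lambda=\Lambda(t,p)$.
\end{proposition}
Part (b) of the theorem follows with $M=M'=1/\delta$. For part (a) take $M=2^{w-2}$, $M'=\sqrt{M/\delta}$ and $p=\lfloor w/4\rfloor$; when $t>p$ the claim is trivial.

The proof has two parts. First we construct a polynomial family of runs in which each $z_j$ is either a free coordinate or a polynomial in the earlier free ones. These polynomials may have high degree. We then find a rational curve along which the output nevertheless has low degree, too low to approximate the square root.

\subsection{Scales and elementary facts}
Let $C$ be a large absolute constant. No implied constant below depends on it. Put
\[d_0=(2w/p)^{Ck},\qquad d_{i+1}=d_i^{Ck},\qquad R_i=2^{w/d_i}.\]
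Suppose, for a contradiction, that $k\le c\Lambda/\log\Lambda$ with $c$ small enough. Then $d_{20k}\le\min(w/t,\sqrt w)$. Replace $t$ by $\max(t,\sqrt w)$, so that $d_{20k}\le w/t\le t$. For all indices that occur below,
\begin{equation}\label{scale}
d_i^{O(k)}\le\sqrt{d_{i+1}}\le\sqrt t,\qquad R_i\ge R_{i+1}^{\,d_i^{O(k)}},\qquad R_{i+1}\ge2^t.
\end{equation}
All comparisons of magnitudes rest on (\ref{scale}). We omit the rounding of large parameters to integers.

We write $|m|$ for the maximum norm, $\|x\|$ for the distance to $\mathbb Z$, and $\ee(x)=\exp(2\pi ix)$. \emph{Cubes} consist of integer points, and \emph{polydiscs} of complex points. The number $r$ of variables never exceeds $2k+2$. We use four facts.
\begin{description}
\item[GRID:] A polynomial of degree $O(d_i)$, bounded by $1$ on a cube of radius $S\ge2^t$, is bounded by $2^t$ on the concentric polydisc of radius $3S$. This is Lagrange interpolation in each variable.
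\item[CUBES:] Let a function on a cube of radius $R$ change value at most $2^t$ times on each axis-parallel line. Cut the cube into cubes of radius $S$, where $S\ge2^t$ and $S^{r+3}\le R$. Then all but a fraction $2^{-t}$ of the points lie in complete subcubes on which the function is constant. Indeed, at most $r2^t(2R+1)^{r-1}$ adjacent pairs have different values.
\item[LINE:] The integer solutions $(q,c)$ of $|q|\le2P$, $|q\beta-c|\le\tau$ either number $O(P\tau)$ or lie on one line through the origin. This follows from Pick's formula for their convex hull.
\item[ETK:] Let a random point of $(\mathbb R/\mathbb Z)^H$ have Fourier coefficients of modulus at most $\eta$ at all frequencies $0<|h|\le L$, where $L\ge2$. Then the probability of any box differs from its volume by at most $O(1)^H(1/L+\eta\log^HL)$. This is the Erd\H os--Tur\'an--Koksma inequality \cite{DT}.
\end{description}

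\subsection{Exponential sums}
Let $J$ count the solutions in $[1,Y]$ of $\sum_{\nu\le s}(x_\nu^l-y_\nu^l)=0$, $1\le l\le H$. Stechkin's form of Vinogradov's mean value theorem (\cite{St}; see \cite[(1.6)]{F}) states that, for $s=nH$,
\begin{equation}\label{vmvt}
J\le\exp(O(H^3\log H))\,Y^{2s-H(H+1)/2+H^2(1-1/H)^n/2}.
\end{equation}
We need a standard consequence, with control of its dependence on the degree.

\begin{lemma}\label{weyl}
Let $G=\sum g_\gamma m^\gamma$ be a real polynomial of degree at most $D=O(d_i)$, and let $R_i\le P\le2^w$. Suppose the mean of $\ee(G)$ over a cube of side $P$ within $|m|\le2P$ has modulus at least $1/R_{i+2}$. Then some integer $1\le h\le R_{i+1}$ satisfies $\|hg_\gamma\|\le R_{i+1}P^{-|\gamma|}$ for all $\gamma\ne0$, where $|\gamma|$ is the total degree.
\end{lemma}
\begin{proof}
Put $A=R_{i+2}$, $E=d_{i+1}^2$, $H=2DE$ and
\[E_\nu=E+(D+1)^{\nu-1},\qquad Y=\lfloor(P/A^2)^{1/(2E_r)}\rfloor.\]
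Below, $A_1,A_2,A_3$ are suitable quantities of the form $A^{H^{O(1)}}$.

For $1\le x,y\le Y$, shifting the cube by $((xy)^{E_\nu})_\nu$ changes the mean by at most $2r/A^2$. Average over the shifts. For some point $m$ of the cube we get $|\sigma|\ge1/(2A)$, where
\[\sigma=\avg_{x,y}\ \ee\Big(\sum_{l=1}^H\alpha_lx^ly^l\Big).\]
The numbers $\sum\gamma_\nu E_\nu$ are distinct. So every non-constant Taylor coefficient of $G$ at $m$ is one of the $\alpha_l$, with $l\ge E|\gamma|$.

Take $s=H^3$. By (\ref{vmvt}), $J\le A_1Y^{2s-H(H+1)/2}$. Let $U,V$ be independent random vectors distributed as $(\sum_{\nu\le s}(x_\nu^l-y_\nu^l))_l$. Their characteristic function is non-negative, and their point probabilities are at most $J/Y^{2s}$. Two applications of H\"older's inequality now give
\[|\sigma|^{4s^2}\le\mathbb E\,\ee\Big(\sum_l\alpha_lU_lV_l\Big)
\le\frac{J^2}{Y^{4s}}\prod_l\sum_{|v|\le sY^l}\Big|\sum_{|u|\le sY^l}\ee(\alpha_luv)\Big|.\]
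Each factor of the product is at most $(3sY^l)^2$. Hence each is at least $Y^{2l}A^{-H^{O(1)}}$. Summing the geometric series, we find at least $Y^l/A_2$ values $|v|\le sY^l$ with $\|\alpha_lv\|\le A_2Y^{-l}$.

If $Y^l\ge A_2^4$, these solutions are collinear by LINE. Their primitive vector gives $h_l\le A_3$ with $\|h_l\alpha_l\|\le A_3Y^{-2l}$. If $Y^l<A_2^4$, the same holds with $h_l=1$. Finally $A_3^H\le R_{i+1}^{1/10}$, and
\[Y^{2E}\ge4^{-E}A^{-2}P^{E/E_r}\ge P\,R_{i+1}^{-1/(10D)}.\]
Take $h=\prod h_l$ and re-expand $G$ at the origin.\qed
\end{proof}

\section{Polynomial families of runs}\label{fam}
\subsection{Families and generic points}
A \emph{family of length $j$ and level $i$} is a tuple $Z=(Z_0,\ldots,Z_j)$ in $\mathbb Z[m_1,\ldots,m_r]$ of degree at most $d_i$, with the following property. For every point of the cube $|m|\le R_i$, the tuple $Z(m)$ begins a run, and these runs agree at all switches up to step $j$. We maintain one further property.
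\begin{description}
\item[GRAPH:] Each index is \emph{free} or \emph{bound}, and $0$ is free. The free $Z_l$ form part of a polynomial coordinate system of $\mathbb Q[m]$. Each bound $Z_l$ is a polynomial over $\mathbb Q$ in the earlier free ones.
\end{description}

At a complete run, consider the basis of covectors $\vartheta_0=dz_0$, $\vartheta_l=dz_l-df_l$. For integers $a_{j+1},\ldots,a_k$ write
\[a=\sum_{l>j}a_l\,dz_l=\sum_{l=0}^k\hat a_l\vartheta_l,\qquad\lambda^j_a=\sum_{l\le j}\hat a_l\vartheta_l.\]
The change of basis is unitriangular. Hence at most $(3Q)^k$ covectors $a$ satisfy $|\hat a_l|\le Q$ for all $l>j$.

A point $m$ is \emph{$Q$-generic} if the following holds for each such $a$ at the run of $Z_0(m)$. Every integer covector within $Q^{-4k}$ of the pull-back $Z^*\lambda^j_a$ lies in the real span of $dZ_0,\ldots,dZ_j$ at $m$.

``Almost all'' will mean all but a fraction $\varepsilon$, where initially $\varepsilon=0$. Each of the $O(k)$ selection steps below replaces $\varepsilon$ by at most $2^{\sqrt t}(\varepsilon+2^{-t})$. Since $k\le\log t$, we always have $\varepsilon<2^{-t/2}$. Whenever we pass to a subcube, we choose an admissible one with the least exceptional fraction.

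\begin{lemma}\label{spread}
Let almost all points of a family of level $i$ be $R_{i+1}$-generic. Let $P=R_i^{1/4}$ and $Q\in\{R_{i+2},R_{i+4}\}$. Then some substitution
\[m_\nu=m_\nu^*+q_\nu m'_\nu+m'_0\qquad(1\le\nu\le r),\]
with distinct primes $q_\nu\in(P,2P]$, gives a family of level $i+1$ with almost all points $Q$-generic.
\end{lemma}
\begin{proof}
Fix an $R_{i+1}$-generic point and choose the primes at random. Put $\tau=Q^{-4k}$. For each of the at most $(3Q)^k$ covectors $a$, write $Z^*\lambda_a^j=\sum\beta_\nu dm_\nu$.

Apply LINE to $|q\beta_\nu-c|\le\tau$. A line of non-integer slope contains at most one solution with $q$ prime. So, except with probability $O(r(3Q)^k\tau\log P)\le2^{-t}$, every solution $(q_\nu,c_\nu)$ has $q_\nu\mid c_\nu$.

Now let $(c_0,\ldots,c_r)$ be an integer covector within $\tau$ of the new pull-back. The integer covector $(c_\nu/q_\nu)_{\nu\ge1}$ is within $1/P$ of $\beta$, so it lies in the span of the $dZ_l$. The integers $c_0$ and $\sum c_\nu/q_\nu$ differ by less than $1$, so they are equal. Thus $c$ is the pull-back of that covector, as required.

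Finally choose $m^*$ uniformly, discard a negligible boundary layer, and average.\qed
\end{proof}

The linear part of this substitution maps $\mathbb Z^{r+1}$ onto $\mathbb Z^r$, by the Chinese remainder theorem. It also maps the unit polydisc onto a set containing the polydisc of radius $P$. These two properties are the purpose of the extra variable.

To start, take $Z_0=\lfloor3M/2\rfloor+m$ on $|m|\le M/4$. Here the span condition is vacuous. The same proof, with $P=P_0:=M/R_{2k+2}$, gives a family of length $0$ and level $2k+3$ in two variables. It satisfies GRAPH, and almost all its points are $R_{2k+4}$-generic.

\subsection{Executing one more step}
\begin{lemma}\label{ext}
Let $Z$ have length $j-1$ and level $i$. Suppose it satisfies GRAPH and almost all its points are $R_{i+1}$-generic. Then there is a family $Z'$ of length $j$ and level $i+9$, with at most two more variables, which satisfies GRAPH and has almost all points $R_{i+10}$-generic.

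Moreover, $Z'_l=Z_l\circ L$ for $l<j$, where $L$ is an integer affine map of the new cube into the old one. With $N=R_{i+9}^{10k}$, the following hold.
\begin{enumerate}
\item[(i)] The linear part of $L$ maps the integer lattice onto a set containing $\mu\mathbb Z^r$, for some integer $1\le\mu\le R_{i+1}$.
\item[(ii)] For every point $m$ of the new cube, the image of the unit polydisc about $m$ contains the polydisc of radius $R_i^{1/4}$ about $L(m)$, and $v_j(Z)\ne0$ there. If $j$ is free, the preimage can be chosen to give $\theta_j=f_j(Z')-Z'_j$ any value within $N^{-2}$ of $\theta_j(m)$.
\item[(iii)] If $j$ is free, there is an integer vector along which $L$ is constant and $Z'_j$ has derivative $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma \ref{spread} with $Q=R_{i+4}$, and call the result $Z$ again.

\smallskip\noindent\emph{Step 1: the denominator.}
The binary exponent of $|v_j(Z)|$ changes $O(wd_i)$ times on a line. By CUBES it is constant on a subcube of radius $R_{i+2}^2$. Choose in that subcube a cube $X$ of side $R_{i+2}$.

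By GRID and the Schwarz lemma, $|v_j(Z)|\ge1/2$ and $|f_j(Z)|\le2^{O(w)}$ on the polydisc of radius $R_{i+2}^{3/2}$ about a point of $X$. So a Taylor polynomial $F$ of degree $D=O(d_{i+2})$ approximates $f_j(Z)$ and its gradient to within $2^{-w}$ on the polydisc of radius $R_{i+2}^{5/4}$. This error is negligible in all that follows. Put $H=(D+1)^r$.

\smallskip\noindent\emph{Step 2: rational and equidistributed coefficients.}
Start with $b=1$. For the current $b$ and $1\le|\gamma|\le D$, put
\[G_\gamma=b^{|\gamma|}\,\partial^\gamma F/\gamma!.\]
Suppose that for some unmarked $\gamma$ and some $1\le h\le R_{i+6}$, the mean of $\ee(hG_\gamma)$ on $X$ has modulus at least $1/R_{i+6}$. Apply Lemma \ref{weyl} with index $i+4$, in the lattice coordinates of $X$. It shows that $G_\gamma$ is the sum of a polynomial with denominator $h'\le R_{i+5}^2$ and a slowly varying one.

Cut $X$ into residue classes modulo $h'$ and into cubes of relative side $R_{i+3}^{-4D}$. On each piece $G_\gamma$ is constant modulo $1$ to within $R_{i+3}^{-3D}$. Keep one piece, replace $b$ by $bh'$, and mark $\gamma$. This process ends after at most $H$ rounds. Then $X$ is a cube in a coset of $b\mathbb Z^r$, with at least $R_{i+2}^{1/2}$ points on a side.

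Next put $P=R_{i+3}$ and $B=R_{i+7}^2$. Call $\gamma$
\begin{itemize}
\item \emph{near} if $\|G_\gamma(m)\|\le P^{-|\gamma|}/B$ for all $m\in X$;
\item \emph{far at $m$} if $\|hG_\gamma(m)\|>BP^{-|\gamma|}$ for all $1\le h\le B$.
\end{itemize}
Suppose a marked $\gamma$ is not near and, with witness $h$, is not far at some point. Replace $b$ by $bh$ and $P$ by $P/B^3$, leaving $X$ unchanged. This makes $\gamma$ near and keeps the near indices near. So this process also ends within $H$ rounds, with $b\le R_{i+4}^{1/2}$ and $P\ge R_{i+3}^{1/2}$.

The second process multiplies an unmarked $G_\gamma$ by an integer at most $B^{DH}$, far below $R_{i+6}$. Apply ETK to its multiples $hG_\gamma$, $h\le B$. We conclude that, outside a fraction $1/B$ of $X$, every index that is not near is far. Call these indices \emph{far} and these points \emph{typical}.

Declare $j$ free if some index of degree $1$ is far, and number the variables so that $(1,0,\ldots,0)$ is such an index. Otherwise declare $j$ bound.

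\smallskip\noindent\emph{Step 3: random multipliers.}
Choose $m\in X$ and an integer vector $q\in(P,2P]^r$ uniformly. Write $qm'$ for the coordinatewise product. The coefficient of $m'^\gamma$ in $F(m+bqm')$ is $\phi_\gamma=G_\gamma(m)q^\gamma$. Call $(m,q)$ \emph{$s$-valid} if
\[\|\phi_\gamma\|\le sN^{-4|\gamma|}\quad\text{for all }|\gamma|\ge2.\]
Near indices satisfy this automatically. Let $V$ be the product of $2N^{-4|\gamma|}$ over the far indices of degree at least $2$. Note that $V\ge R_{i+8}^{-1/10}$.

Fix a typical $m$. Take a non-zero integer combination of these $\phi_\gamma$ with coefficients at most $R_{i+7}$, and add any linear function of $q$. By Lemma \ref{weyl} with index $i+6$, the resulting exponential mean has modulus below $1/R_{i+8}$. Hence ETK gives
\begin{equation}\label{valid}
\Pr\nolimits_q[1\text{-valid}]\ge V/2,\qquad\Pr\nolimits_q[2\text{-valid}]\le2^{H+1}V.
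\end{equation}

Let $N^{-2}\le\tau\le1/4$. Call a real number $\beta$ \emph{$\tau$-rigid} if the system in LINE has a solution with $P<q\le2P$, and all its solutions are multiples of one pair $(h,c)$ with $1\le h\le1/\tau$. In that case $\|h\beta\|\le1/P$. We claim that if $\beta$ is not $\tau$-rigid, then
\begin{equation}\label{indep}
\Pr\nolimits_q[2\text{-valid and }\|q_\nu\beta\|\le\tau]\le2^{O(H)}V\tau.
\end{equation}

To see this, majorize each condition $\|x\|\le\eta$ by a constant times $\cos^{2n}\pi x$, where $n=\lceil\eta^{-2}\rceil$. This kernel has mean $O(\eta)$ and Gaussian decay, and its Fourier coefficients are non-negative with sum $1$. Expand the product of the kernels. Terms that involve some $\phi_\gamma$ contribute at most $2^{O(H)}/R_{i+8}$. The others contribute at most $2^{O(H)}V$ times the mean of the kernel at $q_\nu\beta$. Unless the event is empty, LINE gives $O(P\tau)$ solutions. Taking differences, every arc of length $\tau$ contains $O(P\tau)$ of the points $q_\nu\beta$. So that mean is $O(\tau)$, which proves (\ref{indep}).

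\smallskip\noindent\emph{Step 4: keeping the points generic.}
Put $Q=R_{i+10}$ and $\tau=Q^{-3k}$. Let $N_*=N$ if $j$ is free and $N_*=1$ otherwise. Put $\tau_1=\tau/N_*$, and $\tau_\nu=\tau$ for $\nu>1$. Write $\alpha=G_{(1,0,\ldots,0)}(m)$. Call $(m,q)$ \emph{good} if it has the next two properties.
\begin{description}
\item[G1:] Let $a=\sum_{l\ge j}a_l\,dz_l$ be an integer covector with $|\hat a_j|\le N_*$ and $|\hat a_l|\le Q$ for $l>j$. Write $bZ^*\lambda_a^{j-1}=\sum\beta_\nu dm_\nu$. If integers $c_\nu$ satisfy $|q_\nu\beta_\nu-c_\nu|\le\tau_\nu$ for all $\nu$, then $\sum(c_\nu/q_\nu)dm_\nu$ lies in the span of the $dZ_l$.
\item[G2:] If $j$ is free, then $\|hq_1\alpha\|>2^{-t}/N$ for $1\le h\le N$.
\end{description}

Let $m$ be typical and $R_{i+4}$-generic. For every $a$ whose $\beta_1$ is not $\tau_1$-rigid, exclude the event $\|q_1\beta_1\|\le\tau_1$.

For fixed $a_{j+1},\ldots,a_k$, at most three values of $a_j$ remain. This is clear if $N_*=1$. If $j$ is free, two rigid values $a_j,a'_j$ with denominators $h,h'$ would give
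\[\|hh'(a_j-a'_j)\alpha\|\le3/(\tau_1P),\]
although the index of $\alpha$ is far. For each remaining $a$, exclude $\|q_\nu\beta_\nu\|\le\tau$ whenever $\nu>1$ and $\beta_\nu$ is not $\tau$-rigid.

Outside the excluded events, the premise of G1 forces all $\beta_\nu$ to be rigid. The fractions $c_\nu/q_\nu$ then have a common denominator $h\le N\tau^{-r}$, and $|h\beta_\nu-hc_\nu/q_\nu|\le h/P$. Genericity of $m$, applied to $hba$, gives the conclusion of G1. As for G2, no $h\alpha$ with $h\le N$ is $(2^{-t}/N)$-rigid, so (\ref{indep}) applies to each failure.

Sum the estimates (\ref{valid}) and (\ref{indep}). A random pair is $2$-valid but not good with probability at most $2^{O(H)}V(\varepsilon+2^{-t})$.

If $(m,q)$ is $1$-valid and $m'$ is an integer vector with $|m'|\le2N^3$, then $(m+bqm',q)$ is $2$-valid, by Taylor's formula. For fixed $m'$ this translation is injective. It stays in $X$ once we discard a boundary layer of relative size at most $1/B$. Compare the last probability with the first bound in (\ref{valid}), and use Markov's inequality. We obtain a good $1$-valid pair $(m,q)$ such that $(m+bqm',q)$ is good for almost all $|m'|\le2N^3$.

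\smallskip\noindent\emph{Step 5: the new coordinate.}
Substitute $m+bqm'$. On the polydisc $|m'|\le2N^3$,
\[f_j(Z)=U(m')+\omega_0+\omega\cdot m'+E(m').\]
Here $U$ is an integer polynomial, $|\omega|\le1/2$, $|E|\le1/N$ and $|dE|\le N^{-4}$.

If $j$ is bound, then $|\omega|\le2/B$. Put $Z'_j=U+\lfloor\omega_0\rfloor$. Then $|d\theta_j|\le N^{-3}$.

If $j$ is free, introduce a variable $y$ and put $Z'_j=U+y$. Consider the linear forms
\begin{equation}\label{forms}
m'_1/N,\quad N(\omega\cdot m'-y),\quad m'_2,\ \ldots,\ m'_r.
\end{equation}
By G2, $\omega_1$ has consecutive convergents with denominators $s\le N<s'\le2^tN$. They give a basis of the integer $(m'_1,y)$-plane on which the first two forms are at most $2^t$ in modulus and have determinant $\pm1$. Reduce the other unit vectors modulo this basis. We obtain a basis of $\mathbb Z^{r+1}$ in which the matrix of (\ref{forms}) and its inverse have entries at most $2^{O(t)}$. This remains true when the second form is replaced by $N\,d\theta_j$ at any point. Use this basis as the new coordinates.

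In either case take a cube of radius $N^{1/2}$ in the new coordinates. Choose its centre with $m'$ uniform in $|m'|\le N^3$, and with $y$, if present, such that $|\theta_j|\le1$ there. On this cube $m'$ moves by at most $N^2$, and $|\theta_j|\le2$. By averaging, we may assume that almost all its points correspond to good pairs.

The function $\lfloor\theta_j\rfloor$ changes $O(D)$ times on a line. By CUBES it is constant on a subcube of radius $R_{i+9}$. Restrict to that subcube and add the constant to $Z'_j$. Now $Z'_j$ is the true result of step $j$. If the step is a switch, $Z'_j$ takes at most $2^t$ values on a cube of side greater than $2^tD$, so it is constant. Thus $Z'$ is a family.

\smallskip\noindent\emph{Step 6: the invariants.}
Take a point corresponding to a good pair. Let $a'=\sum_{l>j}a_l\,dz_l$ have $|\hat a'_l|\le Q$ for $l>j$. Let $c'$ be an integer covector within $Q^{-4k}$ of $Z'^*\lambda^j_{a'}$. Write
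\[c'=\sum_\nu c_\nu dm'_\nu-a_j\,dZ'_j,\qquad a=a'+a_j\,dz_j,\]
with integers $c_\nu,a_j$. If $j$ is free, this decomposition is unique. If $j$ is bound, choose $a_j$ so that $|\hat a_j|\le1$. In the notation of G1,
\[Z'^*\lambda^j_{a'}-c'=\sum_\nu(q_\nu\beta_\nu-c_\nu)\,dm'_\nu-\hat a_j\,d\theta_j.\]
The premise of G1 follows from the bounds on (\ref{forms}) in the free case, and from $|d\theta_j|\le N^{-3}$ in the bound case. Hence $c'$ lies in the span of the $dZ'_l$. The point is therefore $Q$-generic.

GRAPH is clear if $j$ is free, since $Z'_j$ can replace the coordinate $y$. If $j$ is bound, apply G1 to $a=dz_j$ and $c=dZ'_j$. At almost all points, $dZ'_j$ lies in the span of the differentials of the earlier free $Z'_l$. The corresponding minors have degree $O(rD)$ and vanish on more than half of the cube, so they vanish identically. In the coordinate system of GRAPH, $Z'_j$ therefore depends only on those free coordinates.

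Property (i) holds with $\mu=b\prod q_\nu$, by the remark after Lemma \ref{spread}. Property (iii) holds for the direction of $y$. For (ii), the same remark lets us reach the required point by a displacement $|m'|\le1/P$. In the free case, a displacement $|y|\le2N^{-2}$ then adjusts $\theta_j$. By the bounds on (\ref{forms}), these displacements lie in the new unit polydisc.\qed
\end{proof}

\section{A rational curve of low degree}\label{curve}
\subsection{Sizes of polynomials}
Lemma \ref{ext} gives families $Z^0,\ldots,Z^k$ of levels $i_j=2k+3+9j$. Move their origins to the images of the last origin, so that the connecting maps are linear. Put
\[S_j=R_{i_j}^{1/4},\qquad N_j=R_{i_j}^{10k}.\]
Let $\mu_j$ be the product of the integers $\mu$ from all later steps. Then $\mu_j\le S_j^{1/2}$.

By GRAPH, we regard every $z_l$ as a polynomial in the free coordinates. Let $\mathcal A_j$ consist of the polynomials $h$ over $\mathbb Q$, in the free coordinates of index at most $j$, for which $h(Z^j(\mu_jm))\in\mathbb Z[m]$. For $h\ne0$ put
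\[\sz_j(h)=\log\max_{|m|\le S_j}|h(Z^j(m))|,\]
where $m$ is complex. Cauchy's estimate gives $\sz_j(h)\ge\frac12\deg(h\circ Z^j)\log S_j$. By GRID, the program values, $u_j$ and $v_j$ have size $O(w)$. At the first stage, the prime from Lemma \ref{spread} exceeds $P_0\ge2^{p/2}$, so
\begin{equation}\label{base}
\deg h\le(2/p)\,\sz_0(h)\qquad(h\in\mathcal A_0).
\end{equation}

If $j$ is bound, then (i) and (ii) give $\mathcal A_j\subseteq\mathcal A_{j-1}$ and $\sz_{j-1}\le\sz_j$.

Let $j\ge1$ be free, and let $h\in\mathcal A_j$ have degree $n$ in $z_j$. By (iii), $\sz_j(h)\ge\frac n2\log S_j$. By (i) and (iii),
\[h\big(Z^{j-1}(\mu_{j-1}m),\,U(m)+\mu_jy\big)\in\mathbb Z[m,y]\]
for some integer polynomial $U$. Hence $h^\sharp=\mu_j^nh$, as a polynomial in $z_j$, has coefficients in $\mathcal A_{j-1}$.

Over every point $Z^{j-1}(m)$ with $|m|\le S_{j-1}$, property (ii) bounds $|h|$ by $2^{\sz_j(h)}$ on a $z_j$-disc of radius $N_j^{-2}$ centred within $1$ of $f_j$. Since $\log N_j=O(k\log S_j)$, Cauchy's estimate gives, for some $K=O(k)$,
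\begin{equation}\label{norm}
\big|h^\sharp(f_j+a+z)\big|_1\le2^{K\sz_j(h)}\qquad(|a|\le1).
\end{equation}
Here $|\cdot|_1$ is the sum of the moduli of the coefficients in $z$. In particular, the leading coefficient of $h^\sharp$ has size at most $K\sz_j(h)$.

Resultants are invariant under translation of $z$. So if $g\in\mathcal A_j$ has degree $n'$ in $z_j$, then (\ref{norm}) and Hadamard's inequality give
\begin{equation}\label{res}
\sz_{j-1}(\varrho)\le K\big(n'\sz_j(h)+n\,\sz_j(g)\big)
\end{equation}
for every non-zero coefficient $\varrho$, in the variable $a$, of $\mathrm{Res}_z(h^\sharp(z),g^\sharp(z+a))$.

\subsection{Heavy and light coordinates}
For free $j\ge1$, let $s_j$ be the infimum of $\sz_j(h)/\deg_{z_j}h$ over all $h\in\mathcal A_j$ that involve $z_j$. Then $s_j\ge\frac12\log S_j$. There are at most $k$ such numbers. Fix $i\in\{0,2,\ldots,2k\}$ such that none lies in $(w/d_{i+2},w/d_i]$.
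\begin{itemize}
\item If $s_j>w/d_i$, call $j$ \emph{heavy} and put $h_j=v_jz_j-u_j$.
\item Otherwise call $j$ \emph{light} and choose $h_j$ with $\sz_j(h_j)/\deg_{z_j}h_j\le2s_j$.
\end{itemize}
Let $n_j=\deg_{z_j}h_j$ and $t_j=\sz_j(h_j)$. Let $\ell_j$ be the leading coefficient of $h_j^\sharp$.

Define the complex region $\mathcal B$ successively by
\[|z_0-z_0^\circ|\le P_0,\qquad|\theta_j-\theta_j^\circ|\le N_j^{-2}\quad(j\ge1\text{ free}).\]
Here $\theta_j=f_j-z_j$, and $^\circ$ marks the values at the origin. By (ii), the first $j+1$ coordinates of any point of $\mathcal B$ lie in the image of the unit polydisc under $Z^j$.

Choose $z^*\in\mathcal B$ at random, with $z_0$ and each such $\theta_j$ uniform on the circle of half the stated radius. Almost surely no non-zero polynomial over $\mathbb Q$ in the free coordinates vanishes at $z^*$. Jensen's formula bounds the mean of $\log|h|$ over the last coordinate from below by
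\[\log|\text{leading coefficient of }h^\sharp|-n\log(2\mu_jN_j^2).\]
For $j=0$ the mean is non-negative, since $\mu_0\le P_0/2$. Induction gives $\mathbb E\log|h(z^*)|\ge-k^{O(k)}\sz_j(h)$. Also $\log|h(z^*)|\le\sz_j(h)$. By Markov's inequality we can fix $z^*$ so that, for some $\Gamma=k^{O(k)}$ with $\Gamma\ge K$,
\begin{equation}\label{lead}
\log|\ell_j(z^*)|\ge-\Gamma t_j\quad\text{for all free }j\ge1.
\end{equation}

\subsection{Construction of the curve}
\begin{lemma}\label{rat}
There are $\zeta_0=Mx,\zeta_1,\ldots,\zeta_k\in\mathbb C(x)$ such that $\zeta$ maps a disc $|x-x^*|\le\sigma$ into $\mathcal B$, and
\[\deg\zeta_k\le d_{i+1},\qquad\log(1/\sigma)\le wd_{i+1}/d_{i+2}.\]
\end{lemma}
\begin{proof}
For $\pp\in\mathbb C\cup\{\infty\}$, let $o_\pp$ be the order of the pole at $\pp$. It is negative at zeros and extends to Puiseux series. Put $o_\pp^+=\max(o_\pp,0)$. We construct $\zeta$ coordinate by coordinate, with $\zeta(x^*)=z^*$. We maintain numbers $\kappa_\pp\ge0$ such that
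\begin{equation}\label{pole}
o_\pp(h(\zeta))\le\kappa_\pp\,\sz_j(h)\qquad(0\ne h\in\mathcal A_j).
\end{equation}
Put $\kappa=\sum\kappa_\pp$. Then $\deg h(\zeta)\le\kappa\,\sz_j(h)$.

By (\ref{base}) we start with $\kappa=\kappa_\infty=2/p$ and $\sigma=P_0/(2M)$. A bound coordinate is given by its polynomial and changes nothing. Now let $j$ be free, and restrict all coefficients to the curve built so far.

\smallskip\noindent\emph{Poles.}
Put $\delta_\pp=(K\kappa_\pp t_j-o_\pp(\ell_j))/n_j\ge0$. The orders of $\ell_j$ sum to zero, so $\sum\delta_\pp=K\kappa t_j/n_j$.

Let $\xi_\nu$ be the roots of $h_j$, as Puiseux series at $\pp$. Let $h\in\mathcal A_j$ have degree $n$, leading coefficient $\ell$ and roots $\eta_l$. Up to a constant factor, the resultant in (\ref{res}) with $g=h_j$ is $\ell^{n_j}\ell_j^n\prod(\eta_l-\xi_\nu+a)$. Gauss's lemma, (\ref{res}) and (\ref{pole}) give
\begin{equation}\label{gauss}
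o_\pp(\ell)+\sum_l\avg_\nu o_\pp^+(\eta_l-\xi_\nu)\le K\kappa_\pp\sz_j(h)+n\delta_\pp.
\end{equation}
Taking $h=h_j$, we find a root $\xi'$ with $\avg_\nu o^+_\pp(\xi'-\xi_\nu)\le2\delta_\pp$.

Let $\xi''$ be the image of $\xi'$ under a generator of the local Galois group. It satisfies the same bound. Let $\xi_\pp$ consist of the terms of $\xi'$ with integer exponents. Then $o_\pp(\xi'-\xi_\pp)=o_\pp(\xi'-\xi'')$. Hence
\[o^+_\pp(\xi_\pp-\xi_\nu)\le o^+_\pp(\xi'-\xi_\nu)+o^+_\pp(\xi''-\xi_\nu).\]
Only finitely many $\xi_\pp$ have a pole. By partial fractions, some $\xi\in\mathbb C(x)$ has the same principal part as $\xi_\pp$ at every $\pp$. Thus
\begin{equation}\label{centre}
\avg_\nu o_\pp^+(\xi-\xi_\nu)\le4\delta_\pp\quad\text{for all }\pp.
\end{equation}
For heavy $j$ we take $\xi=f_j$, the only root.

By (\ref{gauss}) and (\ref{centre}), every coefficient in $z$ of $h(\xi+z)$ has pole order at most $K\kappa_\pp\sz_j(h)+5n\delta_\pp$. Also $n\le\sz_j(h)/s_j$. So (\ref{pole}) holds for $\zeta_j=\xi+\mathrm{const}$ with the new numbers $K\kappa_\pp+5\delta_\pp/s_j$. A light step multiplies $\kappa$ by at most $11K$, and a heavy step by $O(Kd_i)$. Throughout, therefore,
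\begin{equation}\label{kappa}
\kappa w\le d_i^{O(k)}\le\sqrt{d_{i+1}}.
\end{equation}

\noindent\emph{Staying in $\mathcal B$.}
For heavy $j$, put $\zeta_j=f_j-\theta_j(z^*)$. Then $\theta_j$ is constant on the curve.

Let $j$ be light, and put $g=\xi-f_j$. We have $t_j/n_j\le2w/d_{i+2}$. By (\ref{kappa}), $5\delta_\pp<1$ for all $\pp$, and the coefficients of $h_j(\xi+z)$ have degree at most $n_j/2$.

At a point $\pp$ of the current disc, $h_j(f_j+z)$ has no pole. Hence $\avg_\nu o^+_\pp(f_j-\xi_\nu)\le-o_\pp(\ell_j)/n_j\le\delta_\pp$. With (\ref{centre}) this gives $o_\pp^+(g)\le5\delta_\pp<1$. So $g$ is holomorphic on the disc. Add a constant to $\xi$ so that $g(x^*)=0$.

Let $G$ be the maximum of $\max(1,|g|)$ on $|x-x^*|\le\sigma/2$. By the Schwarz lemma, $|g|\le1$ on $|x-x^*|\le\sigma/(2G)$. There (\ref{norm}) bounds the coefficients of $h_j^\sharp(\xi+z)$ by $2^{Kt_j}$. These coefficients have no poles in the disc of radius $\sigma$. So on the disc of radius $\sigma/2$ they are at most $2^{Kt_j}(3G)^{n_j/2}$.

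For fixed $x$, every root $\xi_\nu$ of $h_j$ satisfies
\[|g|\le2\max(1,|f_j-\xi_\nu|)\max(1,|\xi-\xi_\nu|).\]
Multiply over the roots, and bound the two Mahler measures by $|\cdot|_1$. On the circle $|x-x^*|=\sigma/2$ we obtain
\[|\ell_j|^2\,|g/2|^{n_j}\le(n_j+1)\,2^{2Kt_j}(3G)^{n_j/2}.\]
Average the logarithms over this circle. By (\ref{lead}) and Jensen's formula, the mean of $\log|\ell_j|$ is at least $-\Gamma t_j$. If $G>1$, the mean of $\log|g|$ is at least $\log G-O(\deg g)$, and $\deg g=O(\kappa w)\le s_j$. It follows that $\log G=O(\Gamma s_j)$.

Put $\zeta_j=\xi-\theta_j(z^*)$ and divide $\sigma$ by $4GN_j^2$. On the smaller disc $|g|\le N_j^{-2}/2$, so the curve stays in $\mathcal B$.

Altogether $\log(1/\sigma)=O(k\Gamma w/d_{i+2})$ and $\deg\zeta_k=O(\kappa w)$. The lemma follows from (\ref{scale}) and (\ref{kappa}).\qed
\end{proof}

\subsection{Proof of Proposition \ref{low}}
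The polynomial $(Z^k_k/M')^2-Z^k_0/M$ is at most $2^{2-p}$ in modulus on the last cube. By GRID it is at most $\eta=2^{t+2-p}$ on the unit polydisc. Hence, for one choice of sign, $\varphi=\pm\zeta_k/M'$ satisfies $|\varphi(x)-\sqrt x|\le2\eta$ on the disc of Lemma \ref{rat}.

Write $\varphi=A/B$, with polynomials of degree at most $\Delta=d_{i+1}$. Put
\[\Xi(y)=A(y^2)-yB(y^2).\]
Let $\mathcal D$ be the disc of radius $\sigma/4$ about $\sqrt{x^*}$, and normalize so that $\max_{\mathcal D}|B(y^2)|=1$. Then $|\Xi|\le2\eta$ on $\mathcal D$. Since $\deg\Xi\le2\Delta+1$, we have $|\Xi|\le2\eta(16/\sigma)^{2\Delta+1}$ on $-\mathcal D$. But $\Xi(-y)-\Xi(y)=2yB(y^2)$. Therefore
\[p\le t+O(1)+(2\Delta+1)\log(16/\sigma)=O\big(t+wd_{i+1}^2/d_{i+2}\big)=O(w/d_0).\]
This contradicts $d_0=(2w/p)^{Ck}$. Proposition \ref{low} and Theorem \ref{main} are proved.\qed

\section{Conclusion}\label{concl}
In the fix-point arithmetic of \cite{S}, the algorithm $fastSQR$ rounds the square root correctly in $O(\log\log w)$ operations. For every table size, and for every accuracy on $(1,2)$, the method is optimal up to a factor $O(\log\Lambda)$.

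The hidden constants are large, so we claim no gain at present-day word lengths. The lower bound does not cover bitwise operations, and the proofs have not been machine-checked.

The factor $\log\Lambda$ arises because our families have up to $2k+2$ variables, so that each change of scale raises $d_i$ to a power of order $k$. Whether the optimal cost is $\Theta(\Lambda)$ remains open.

\end{document}
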